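\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Span}{span}

\title{Competing with the Best Sequence of Steps\\ in Block-Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear objective on a closed convex set, $m$ blocks of
directions, and any feasible starting point. Assume that the feasible
descent moves within each block form a bounded set. Let $\Delta_T$ be
the best decrease attainable by $T$ rounds of block descent steps
chosen with hindsight. We give a deterministic block descent method
which, given $T$, $\eta$ and a self-concordant barrier with
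parameter~$\nu$, attains $(1-\eta)\Delta_T$ in
$mT+\tilde O(\nu T^2/\eta^2)$ steps. For linear programs of sparse
size~$N$ with single coordinates as blocks, a variant needs
$\tilde O(NT/\eta^2)$ real arithmetic operations. For fixed~$\eta$,
this is the cost of $T$ passes over the data, up to logarithmic
factors. Neither bound involves a condition number. Our steps need not
reach block minimizers, and this is necessary: unless
$\mathrm P=\mathrm{NP}$, no polynomial-time method that uses only exact
coordinate minimization guarantees even a $2^{-d}$ fraction of the
decrease of the best single sweep in dimension~$d$.
\end{abstract}

\section{Introduction}

Block-coordinate descent improves a feasible point by changing one
block of variables at a time. On smooth convex problems it approaches
the optimum at a rate governed by smoothness constants~\cite{Nes}. On
general convex problems it can stall far from the optimum. Where it
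stalls depends on the order of the blocks and on the point selected in
each block. The method is nevertheless widely used for large linear
programs, notably as message passing in graphical models~\cite{Kol}.
One would therefore like a way of making these choices that is never
much worse than any other.

Werner and Pr\r u\v sa~\cite{WP} (see also~\cite{WPD}) gave a
qualitative answer. Their {\em relative interior rule\/} selects a point
in the relative interior of the set of block minimizers. If any sequence
of block minimizations can decrease the objective from a given point,
then this rule does too, provided that it keeps visiting all blocks.
Their theorem does not compare the sizes of the two decreases. Later
work identified linear programs on which the rule has no spurious fixed
points~\cite{DW}, and proved that some instances of the rule converge to
a fixed point~\cite{VW}. We know of no result for general convex
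problems that compares the amount of progress of one block method with
that of all others.

We prove such a result. Its benchmark is the best sequence of descent
steps of a given length, tailored to the instance and the starting
point. We show that no efficient rule for choosing exact minimizers can
approach this benchmark unless $\mathrm P=\mathrm{NP}$. We then allow
steps that stop short of the minimizers. Under a boundedness assumption
on the blocks, a single method that is told the length attains any
prescribed fraction below one of the benchmark, with polynomial overhead.
For linear programs with coordinate blocks, the overhead over the
corresponding number of passes through the data is polylogarithmic at
fixed accuracy.

Several ingredients have precedents. Our start-up phase quantifies the
face-growing argument of~\cite{WP}. Bounding growth by prices goes back
to von Neumann~\cite{vN}. Potential reduction with an adaptively updated
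bound is due to Karmarkar~\cite{Kar} and Todd and Burrell~\cite{TB}.
Awerbuch and Leighton~\cite{AL} combined gradual injection with local
balancing of stocks kept on edges, for multicommodity flows. Our
procedure for linear programs also draws on the conservation of energy
in zero-sum learning dynamics~\cite{BP} and on lazy updates of the kind
used by Young~\cite{You}.

\section{Main Results}
\label{sec:main}

Let $V$ be a real vector space of dimension~$d$, let $X\subseteq V$ be
closed and convex, and let $x_0\in X$. As in~\cite{WP}, the blocks form a
set $\mathcal I$ of $m$ subspaces of~$V$. Until~\S\ref{sec:nonlinear},
the objective $f$ to be minimized is linear. We write
$h(x)=f(x_0)-f(x)$ for the decrease achieved at~$x$, and put
\[
D_I=\{\,u\in I\mid f(u)\le0\,\},\qquad
S_I(x)=\{\,u\in D_I\mid x+u\in X\,\}.
\]
A {\em descent step\/} replaces $x$ by $x+u$, where $u\in S_I(x)$ for
some $I\in\mathcal I$. It is {\em exact\/} if $x+u$ minimizes $f$ on
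$X\cap(x+I)$. We assume that
\begin{equation}
S_I(x_0)\text{ is bounded for every }I\in\mathcal I.
\label{eq:bounded}
\end{equation}
Then $S_I(x)$ is compact for all $x\in X$, since its recession cone does
not depend on~$x$. The set $X$ itself may be unbounded, and $x_0$ may lie
on its boundary.

A small example shows what can go wrong. Minimize $-y-Mz$ subject to
\[
a,y,z\ge0,\qquad a\le1,\qquad y\le2a,\qquad y+z\le1,
\]
starting from the origin and updating $a,y,z$ in this order. The first
set of minimizers is $[0,1]$. Its midpoint leads to $y=1$ and $z=0$,
after which no sequence of descent steps improves the objective. The
choice $a=0$ leads to $z=1$ and a decrease of~$M$. Such losses cannot be
avoided by a cleverer choice of minimizers.

\begin{theorem}
\label{th:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does the
following for every bounded rational linear program in $d$ variables and
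every feasible rational~$x_0$. It outputs a sequence of exact coordinate
steps from~$x_0$, of any length and in any order. The decrease of this
sequence is at least $2^{-d}$ times that of every single sweep through
coordinates $1,\dots,d$ that obeys the relative interior rule.
\end{theorem}

For the positive results we let the competing sequence make many
compatible steps at once. Fix a description
$X=\{\,x\mid\sigma(x)\in C\,\}$, where $\sigma$ is affine and $C$ is a
closed convex cone containing no line. For a linear program,
$\sigma(x)=b-Ax$ and $C$ is the non-negative orthant. Every $X$ has a
description with $\dim C\le d+1$: factor out its lineality space and
homogenize. Define the {\em slack\/}
\[
s(x)=(\sigma(x),h(x))=s_0+L(x-x_0),\qquad K=C\times\R_+,
\]
where $L$ is linear and $s_0=s(x_0)$. We write $a\preceq a'$ if
$a'-a\in K$.

A {\em round\/} replaces $y$ by $y'=y+\sum_Iu_I$, where $u_I\in D_I$ and
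the blocks can divide the available slack among themselves. That is,
there are vectors $a_I$ with
\begin{equation}
a_I\in K,\qquad a'_I:=a_I+Lu_I\in K,\qquad \sum_Ia_I\preceq s(y).
\label{eq:round}
\end{equation}
It follows that $\sum_Ia'_I\preceq s(y')$, and that applying any subset
of the moves $u_I$ gives a point of~$X$. For linear programs this last
property is equivalent to~\eqref{eq:round}, as we can take $a_I$ to be
the negative part of~$Lu_I$. A single descent step is always a round.

Let $R_T$ be the set of points reachable from $x_0$ in at most $T$
rounds, and let
\[
\Delta_T=\sup_{y\in R_T}h(y).
\]
Throughout, $T\ge1$ is an integer and $0<\eta<1$.

Our method, defined in~\S\ref{sec:method}, keeps its point in a shrunken
copy $x_0+\tau(X-x_0)$ of the feasible set. After a start-up phase, it
takes any descent step that noticeably reduces a barrier potential for
this copy. In its main phase, it lets $\tau$ grow towards~$1$ only as
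fast as the decrease of $f$ pays for the extra room.

\begin{theorem}
\label{th:general}
Assume~\eqref{eq:bounded}. Given $T$ and~$\eta$, the method
of~\S\ref{sec:method} with greedy balancing reaches a point $x$ with
$h(x)\ge(1-\eta)\Delta_T$ in at most
\[
mT+O\!\left(\frac{\nu T^2}{\eta^2}\log\frac{2md\nu T}{\eta}\right)
\]
descent steps. Here $\nu$ is the parameter of the barrier that the method
uses on a face of~$K$. A barrier with $\nu\le\dim C+1$ always exists.
\end{theorem}

Theorem~\ref{th:general} counts steps and takes the barrier as given. A
good sequence could also be planned in advance, by solving a convex
program with $T$ copies of the variables. The point of the theorem is
that a greedy rule suffices. For linear programs we bound the entire
computation, and we reduce $T^2$ to~$T$.

\begin{theorem}
\label{th:lp}
Let $X=\{\,x\in\R^d\mid Ax\le b\,\}$, let the blocks be the coordinate
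axes, and assume~\eqref{eq:bounded}. Let $N$ be the total number of rows,
columns and non-zero entries of~$A$. Given $x_0$, $T$ and~$\eta$, a
deterministic algorithm produces a sequence of descent steps from $x_0$
to a point $x$ with $h(x)\ge(1-\eta)\Delta_T$, using
\[
O\!\left(\frac{NT}{\eta^2}\log^3\frac{NT}{\eta}\right)
\]
unit-cost operations on real numbers.
\end{theorem}

All implied constants are absolute. In particular, the bounds do not
depend on the magnitudes of the data or on the position of $x_0$ in~$X$.

Two special cases illustrate Theorem~\ref{th:lp}.
\begin{itemize}
\item In a packing program, every feasible point is one round away from
the origin. So $T=1$ gives a width-independent solver that runs in nearly
linear time. Such solvers are known, also with a better dependence
on~$\eta$ \cite{You,AO,DK}. Theorem~\ref{th:lp} allows coefficients of
any sign and any~$T$.
\item In the dual relaxation of energy minimization with finite costs on
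a factor graph, the slacks are the reparametrized costs minus their lower
bounds. Consider the weighted node updates of~\cite{Kol}, which include
diffusion and TRW-S. Such an update moves min-marginals to a node, raises
the bound of the node, and returns fractions of what remains. These are
three rounds, and nodes with no common factor can share them. Suppose the
nodes are split into $\chi$ classes of this kind. With $T=3\chi k$, we
compete with $k$ class-by-class sweeps under every choice of weights,
even weights tuned with hindsight for each update.
\end{itemize}

\section{Exact Minimizers Are Hard to Choose}

We begin with the negative result, whose proof is independent of the
rest.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take a non-empty 3-CNF formula with $n$ Boolean variables. For each of
them introduce non-negative variables $a,y,\bar y,u,v,\bar u,\bar v$, in
this order, with the constraints
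\begin{gather*}
a\le1,\qquad y\le a,\qquad y+\bar y\le2,\\
u\le2\bar y,\qquad u\le1+2y,\qquad v\le u,\qquad u+v\le2,\\
\bar u\le2\bar y,\qquad\bar u\le3-2y,\qquad\bar v\le\bar u,\qquad
\bar u+\bar v\le2.
\end{gather*}
The variables $v$ and $\bar v$ represent the positive and the negative
literal. Add a last variable $z\ge0$. For each clause, require that $z$
be at most the sum of the variables representing its literals. Thus
$d=7n+1$. Let $x_0=0$, and let $h$ be $Mz$ plus the sum of all variables
$y,\bar y,u,v,\bar u,\bar v$, where $M=14n2^d$. An exact step on a
variable other than an~$a$ sets it to its largest feasible value, so such
variables never decrease.

Suppose the formula has a satisfying assignment. In the first sweep, the
set of minimizers for each $a$ is $[0,1]$. Choose $a=\frac14$ for a true
variable and $a=\frac34$ for a false one. All other minimizers are
unique. We obtain $v=\frac12$ in the first case and $\bar v=\frac12$ in
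the second. Hence the sweep ends with $z\ge\frac12$ and $h\ge M/2$.

Now consider any sequence of exact steps and one Boolean variable. Until
$\bar y$ is first updated, we have $u=v=\bar u=\bar v=0$. That update
gives $\bar y=2-y\ge1$, and neither $y$ nor $\bar y$ can change
afterwards. As long as $u=0$, we have $v=0$. When $u$ becomes positive,
it therefore takes the value $\min\{1+2y,2\}$. So $v>0$ implies
$y<\frac12$. In the same way, $\bar v>0$ implies $y>\frac12$. Thus $v$
and $\bar v$ are never both positive, and $z>0$ yields a satisfying
assignment. For an unsatisfiable formula we always have $z=0$ and
$h\le6n$.

Since $2^{-d}M/2=7n$, an algorithm as in the theorem would decide
satisfiability.
\end{proof}

\section{Linear Objective Function}

We first find a point that captures an exponentially small share of
everything reachable. The rest of the section amplifies this share to
$1-\eta$ in the objective.

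\subsection{The Face of Reachable Points}

Let $c_I(x)$ be the centroid of $S_I(x)$ within its affine hull. We use
the Minkowski--Radon theorem~\cite{BF} in the following form. If $S$ is a
compact convex set of dimension at most~$d$ with centroid~$c$, then for
every $u\in S$ there is $u'\in S$ with $c=(u+du')/(d+1)$. Define
\begin{equation}
\bar x_0=x_0,\qquad
\bar x_{t+1}=\bar x_t+\frac1m\sum_{I\in\mathcal I}c_I(\bar x_t).
\label{eq:centroid}
\end{equation}
By convexity, adding the $m$ terms one at a time gives $m$ descent steps.

\begin{lemma}
\label{th:centroid}
For every $y\in R_t$ we have $s(y)\preceq(m(d+1))^t\,s(\bar x_t)$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. Suppose $s(y)\preceq\rho\,s(\bar x_t)$, and
let $y'=y+\sum_Iu_I$ be a round. For each~$I$,
\[
s(\bar x_t+u_I/\rho)=s(\bar x_t)-s(y)/\rho+s(y+u_I)/\rho
\succeq s(y+u_I)/\rho\succeq0 .
\]
Hence $u_I/\rho\in S_I(\bar x_t)$, and the centroid property gives
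\[
s(\bar x_t+c_I(\bar x_t))\succeq\frac{s(y+u_I)}{\rho(d+1)}.
\]
Averaging over $I$ and using
$\sum_Is(y+u_I)=(m-1)s(y)+s(y')\succeq s(y')$, we obtain
$s(y')\preceq\rho m(d+1)\,s(\bar x_{t+1})$.
\end{proof}

In particular, $\Delta_T$ is finite. If $h(\bar x_T)=0$, then
$\Delta_T=0$ and there is nothing to do. From now on let $h(\bar x_T)>0$.

Let $F$ be the face of $K$ with $s(\bar x_T)\in\ri F$. If $0\preceq
a\preceq a'$ and $a'\in F$, then $a\in F$. So by
Lemma~\ref{th:centroid}, $F$ contains $s(y)$ for all $y\in R_T$. It also
contains the vectors $a_I,a'_I$ occurring in any $T$ rounds from~$x_0$,
the vector $e=(0,1)$, and the vectors $s(y)-h(y)e$ for $y\in R_T$. We
work in $\Span F$ from here on.

\subsection{The Effect of Balancing}

The state of the method consists of a point~$x$, a number $\tau\in[0,1]$
and a {\em debt\/} $\omega\ge0$. We maintain the invariant
\begin{equation}
v:=\tau s_0+L(x-x_0)-\omega e\in\ri F .
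\label{eq:state}
\end{equation}
It implies $x\in X$, because $s(x)=v+(1-\tau)s_0+\omega e\in K$. The last
coordinate of $v$ is $h(x)-\omega$, so it also implies $h(x)\ge\omega$.

There are two kinds of moves. A {\em block move\/} adds some $u\in D_I$
to~$x$, and hence $Lu$ to~$v$. A {\em release\/} of an amount $t\ge0$ at
the charge $\mu\ge0$ adds $t$ to~$\tau$ and $t\mu$ to~$\omega$. It leaves
$x$ unchanged and adds $t(s_0-\mu e)$ to~$v$. Block moves that
preserve~\eqref{eq:state} are descent steps.

A {\em balancing call\/} has parameters $\eps\in(0,\frac12]$, $c\ge0$,
$\mu\ge0$, and a linear functional $q$ that is non-negative on~$F$. It
makes finitely many block moves and releases at the charge~$\mu$, keeping
\eqref{eq:state} and $\tau\le1$. It ends either with $\tau=1$, or with a
linear functional~$p$, non-negative on~$F$, such that
\begin{align}
\<p,a'-a\>&\le\<\eps p+q,\,a'+a\>
 &&\text{if $a,a'\in F$ and $a'-a\in LD_I$ for some $I$},\label{eq:P1}\\
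\<p,s_0-\mu e\>&\le\<\eps p+q,\,s_0+\mu e\>+c,\label{eq:P2}\\
a&\preceq8\<p,a\>\,v&&\text{for all $a\in F$}.\label{eq:P3}
\end{align}
We think of $p$ as prices of the slacks, at which no move is very
profitable. Such prices limit every competing sequence. The next lemma is
a quantitative counterpart of the fact, proved in~\cite{WP}, that no rule
can improve on a pre-interior local minimum.

\begin{lemma}
\label{th:prices}
Let $p$ be returned by a balancing call. Suppose $\<q,\mu e\>\le Q$ and
$\<q,s(y)\>\le Q$ for all $y\in R_T$. Then for all $y\in R_T$,
\[
\<p,s(y)\>\le\exp(6\eps T)\,\bigl(\mu\<p,e\>+c+4TQ\bigr).
\]
\end{lemma}

\begin{proof}
Consider one of the first $T$ rounds, leading from $y$ to~$y'$. Put
$P=\<p,s(y)\>$ and $P'=\<p,s(y')\>$. Sum~\eqref{eq:P1} over the pairs
$a_I,a'_I$ from~\eqref{eq:round}. Since $\sum_Ia_I\preceq s(y)$ and
$\sum_Ia'_I\preceq s(y')$, we get $P'-P\le\eps(P+P')+2Q$. Therefore
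\[
P'\le\frac{1+\eps}{1-\eps}(P+2Q)\le\exp(3\eps)(P+2Q).
\]
In the same way, \eqref{eq:P2} gives
$\<p,s_0\>\le\exp(3\eps)(\mu\<p,e\>+c+2Q)$. Combine these inequalities
and use $T+1\le2T$.
\end{proof}

To implement a call, fix a $\nu$-logarithmically homogeneous
self-concordant barrier $B$ on $\ri F$. One with $\nu\le\dim F$ always
exists~\cite{Hil}. On an orthant we take $B(v)=-\sum_j\log v_j$. Put
$p_v=-\nabla B(v)$ and $\|a\|_v=(\nabla^2B(v)[a,a])^{1/2}$. We need three
standard facts \cite[Chapter~2]{NN}.
\begin{itemize}
\item[(B1)] For $t>0$ we have $B(tv)=B(v)-\nu\log t$. Hence
$p_{tv}=p_v/t$ and $\<p_v,v\>=\nu$.
\item[(B2)] If $\|a\|_v<1$, then $v+a\in\ri F$. If $\|a\|_v\le\frac12$,
then $B(v+a)\le B(v)-\<p_v,a\>+\|a\|_v^2$.
\item[(B3)] If $a\in F$, then $\|a\|_v\le\<p_v,a\>$.
\end{itemize}

{\em Greedy balancing\/} considers the directions $a\in LD_I\cap\Span F$,
with cost $c_a=0$, and the release direction $a=s_0-\mu e$, with cost
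$c_a=c$. As long as some direction satisfies
\begin{equation}
\<p_v-q,a\>-c_a>\eps\|a\|_v,
\label{eq:profit}
\end{equation}
it makes the move that adds $\eps a/(2\|a\|_v)$ to~$v$. A release that
would take $\tau$ past~$1$ is shortened, and the call ends when $\tau=1$.
Testing~\eqref{eq:profit} for a block amounts to maximizing a linear
function over an ellipsoid or half of one.

\begin{lemma}
\label{th:greedy}
Let $q=\gamma p_{v^0}$, where $v^0$ is the current value of $v$ and
$0<\gamma\le1$. Consider a series of runs of greedy balancing with the
same $\eps$, $q$ and~$c$. Each run is a balancing call. Together they
make at most $1+4\nu\eps^{-2}\log(1/\gamma)$ moves. If $c>0$, they
increase $\tau$ by at most $\nu\log(1/\gamma)/c$.
\end{lemma}

\begin{proof}
Let $\Psi=B(v)+\<q,v\>+c\tau$. By (B2) and~\eqref{eq:profit}, each full
move preserves~\eqref{eq:state} and reduces $\Psi$ by at least
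$\eps^2/2-\eps^2/4=\eps^2/4$. By convexity, a shortened release
preserves~\eqref{eq:state} and does not increase~$\Psi$.

By (B1), the convex function $B(v)+\<q,v\>$ is minimized at $v^0/\gamma$.
Its value at $v^0$ exceeds the minimum by
$\nu\log(1/\gamma)-(1-\gamma)\nu\le\nu\log(1/\gamma)$. As $\tau$ never
decreases, both bounds follow.

Suppose a run ends with $\tau<1$, and let $p=p_v$. For $a,a'\in F$, (B3)
gives $\|a'-a\|_v\le\<p,a'+a\>$. So the failure of~\eqref{eq:profit}
implies \eqref{eq:P1} and~\eqref{eq:P2}. For non-zero $a\in F$, (B2),
(B3) and the closedness of $F$ give $v-a/\<p,a\>\in F$. This
implies~\eqref{eq:P3}.
\end{proof}

\subsection{The Method}
\label{sec:method}

Put
\[
n=\lceil\log_2(2T)\rceil,\qquad\beta=\frac{\eta}{2(n+1)},\qquad
\Lambda=\log\frac{2md\nu T}{\eta}.
\]
The method has three phases.
\begin{enumerate}
\item {\em Start-up.} Make the $mT$ steps~\eqref{eq:centroid}, each
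scaled by~$\beta$, so that $x=x_0+\beta(\bar x_T-x_0)$. Set $\tau=\beta$
and $\omega=0$, so that $v=\beta s(\bar x_T)$. Set
$\rho_0=(m(d+1))^T/\beta$.

\item {\em Calibration.} For $k=1,\dots,n$, make a balancing call with
\[
\eps=2^{-k},\qquad q=p_v/\rho_{k-1},\qquad\mu=0,
\]
where $v$ is taken at the start of the call. Choose $c\ge\nu$ so that the
call increases $\tau$ by at most~$\beta$ and
\begin{equation}
\log c\le\log\log\rho_{k-1}+O(\Lambda).
\label{eq:c}
\end{equation}
For greedy balancing, $c=\nu\log(\rho_{k-1})/\beta$ works by
Lemma~\ref{th:greedy}. Then set $\rho_k=40\,Tc\exp(6\eps T)$.

\item {\em Expansion.} Using the current $v$ and~$x$, set
\[
\eps=\frac{\eta}{160T},\qquad q=\frac{\eps}{\nu\rho_n}\,p_v,\qquad
c=0,\qquad U=\rho_nh(x).
\]
Keep $\eps$, $q$ and $c$ fixed. While $\tau<1$ and $h(x)<U$, make a
balancing call with $\mu=(1-\eta/2)U$ and then multiply $U$ by
$\exp(-\eta/4)$.
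\end{enumerate}

The purpose of calibration is to replace the exponential factor of
Lemma~\ref{th:centroid} by a polynomial one.

\begin{lemma}
\label{th:calibration}
After $k$ calibration calls, $0\le k\le n$, we have $\tau\le\eta/2$ and
$s(y)\preceq\rho_kv$ for all $y\in R_T$. Moreover,
$\log\rho_0=O(T\Lambda)$, and $\log\rho_k=O(2^{-k}T+\Lambda)$ for
$k\ge1$. In particular, $\log\rho_n=O(\Lambda)$.
\end{lemma}

\begin{proof}
We have $\tau\le(k+1)\beta\le\eta/2$, so every call returns a
functional~$p$. For $k=0$, the bound on $s(y)$ is
Lemma~\ref{th:centroid}. If it holds before call~$k$, then (B1) gives
$\<q,s(y)\>\le\nu\le c$. Lemma~\ref{th:prices} with $Q=c$ yields
$\<p,s(y)\>\le5Tc\exp(6\eps T)$. By~\eqref{eq:P3}, the bound holds after
the call.

Write $\ell_k=\log\rho_k$. Clearly $\ell_0=O(T\Lambda)$, and
by~\eqref{eq:c},
\[
\ell_k\le6\cdot2^{-k}T+O(\Lambda)+\log\ell_{k-1}.
\]
Since $\log\ell\le\ell/2$, induction gives $\ell_k=O(T\Lambda)$ uniformly
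in~$k$. So $\log\ell_{k-1}=O(\Lambda)$, and substituting this into the
same inequality proves the claim.
\end{proof}

\begin{lemma}
\label{th:expansion}
The expansion phase makes $O(\Lambda/\eta)$ calls and ends with
$h(x)\ge(1-\eta)\Delta_T$.
\end{lemma}

\begin{proof}
Since $h(x)$ is positive and never decreases, there are at most
$1+4\eta^{-1}\log\rho_n$ calls.

At the start of the phase, the last coordinate of $v$ is~$h(x)$. So
$Ue\preceq\rho_nv$, and Lemma~\ref{th:calibration} gives
$U\ge\Delta_T$. By (B1) and Lemma~\ref{th:calibration}, the hypotheses of
Lemma~\ref{th:prices} hold throughout the phase with $Q=\eps$.

Suppose a call ends with $\tau<1$ and $h(x)<U$. The last coordinate
of~\eqref{eq:P3} for $a=e$ gives $1\le8\<p,e\>h(x)\le8\<p,e\>U$. We also
have $h(y)\<p,e\>\le\<p,s(y)\>$ for $y\in R_T$. Lemma~\ref{th:prices} now
yields
\[
\Delta_T\le\exp(6\eps T)\,(1-\eta/2+32\eps T)\,U
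\le\exp(38\eps T-\eta/2)\,U\le\exp(-\eta/4)\,U .
\]
So in this case $U\ge\Delta_T$ still holds after $U$ is reduced. In any
other case the loop ends. Hence every call starts with $U\ge\Delta_T$,
and if the phase ends with $\tau<1$, then $h(x)\ge\Delta_T$.

If it ends with $\tau=1$, then it has released at least $1-\eta/2$ in
total, always at a charge of at least $(1-\eta/2)\Delta_T$. Therefore
$h(x)\ge\omega\ge(1-\eta/2)^2\Delta_T\ge(1-\eta)\Delta_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By Lemma~\ref{th:expansion}, it remains to count the steps. The start-up
makes $mT$. By Lemmas \ref{th:greedy} and~\ref{th:calibration},
calibration makes at most
\[
\sum_{k=1}^n\bigl(1+4\nu\,4^k\log\rho_{k-1}\bigr)
=O(\nu T\Lambda)+\sum_{k=2}^nO\bigl(\nu(2^kT+4^k\Lambda)\bigr)
=O(\nu T^2\Lambda).
\]
All expansion calls share $\eps$, $q$ and~$c$. So Lemma~\ref{th:greedy}
bounds their total number of moves by
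$1+4\nu\eps^{-2}\log(\nu\rho_n/\eps)=O(\nu T^2\Lambda/\eta^2)$.
\end{proof}

\subsection{Linear Programs}

We now assume the setting of Theorem~\ref{th:lp}. The face $F$ is the
orthant on those coordinates in which $s(\bar x_T)$ is positive. We call
these coordinates {\em rows}. With the logarithmic barrier,
$(p_v)_j=1/v_j$ and $\nu\le N$. We keep the method and replace greedy
balancing by a procedure whose cost grows only as~$1/\eps$.

\begin{lemma}
\label{th:fast}
Suppose $q_jv_j\ge\gamma$ for all rows~$j$, where $0<\gamma\le1$. Put
$\Theta=\log(N/(\eta\gamma))$. Then a balancing call can be made in
$O(N\Theta\eps^{-1}\log N)$ operations. It leaves each $v_j$ at least
$1-\eta/2$ times its initial value. If $c>0$, it increases $\tau$ by
$O(N^2\Theta/c)$.
\end{lemma}

\begin{proof}
We define a process in continuous time $t\in[0,1]$, bound the number of
its events, and then extract the moves and the prices from it.

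\smallskip\noindent{\em The graph.}
List the available directions~$a^i$. They are the columns of $L$ and $-L$
that vanish outside the rows and have a non-negative last entry, each
with cost $c_i=0$, and the vector $s_0-\mu e$, with cost $c_i=c$. Join
direction $i$ to row $j$ if $a^i_j\ne0$. This bipartite graph has $O(N)$
edges. Discard isolated nodes, setting $p_j=1/v_j$ for an isolated row.
For a direction $i$ and an adjacent row~$j$, put
\begin{gather*}
w_{ij}=w_{ji}=|a^i_j|,\qquad g_{ji}=a^i_j,\qquad
g_{ij}=\eps w_{ij}-a^i_j,\\
\theta_j=\eta v_j/2,\qquad\theta_i=c_i+\<q,|a^i|\>,
\end{gather*}
where $v$ is taken at the start of the call and absolute values are
entrywise. Until the last part of the proof, $i,j$ denote adjacent nodes
in either order. We have
\begin{equation}
g_{ij}+g_{ji}=\eps w_{ij},\qquad|g_{ij}|\le\tfrac32w_{ij},\qquad
\theta_i\theta_j\ge\tfrac12\eta\gamma w_{ij}.
\label{eq:graph}
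\end{equation}

\smallskip\noindent{\em The process.}
Each edge keeps a stock $r_{ij}$ at its end~$i$, with initial value
$\lambda_i=\theta_i/(2\deg i)$. Every edge is {\em refreshed\/} at
time~$0$ and at later times specified below. Let $\pi_{ij}$ be the value
of $1/r_{ij}$ at the latest refresh of the edge, and let
$\kappa_{ij}=w_{ij}\pi_{ij}\pi_{ji}$. Node $i$ runs at the rate
\[
z_i=\frac{\sum_j\pi_{ji}(2w_{ij}-g_{ij})}
{\sum_j2w_{ij}\pi_{ji}/\pi_{ij}},
\]
and we write $Z_i(t)=\int_0^tz_i$. By~\eqref{eq:graph},
\begin{equation}
\tfrac14\min_j\pi_{ij}\le z_i\le2\max_j\pi_{ij}.
\label{eq:rate}
\end{equation}
Put $\delta_{ij}=z_i/\pi_{ij}-1$ and
$\varphi_{ij}=\pi_{ji}(g_{ij}+2w_{ij}\delta_{ij})$. The definition of
$z_i$ says exactly that $\sum_j\varphi_{ij}=0$. The stocks evolve by
\[
\dot r_{ij}=\lambda_i+g_{ij}z_j-\varphi_{ij}.
\]
Consequently,
\begin{align}
\sum_jr_{ij}(t)&=\frac{1+t}2\,\theta_i+\sum_jg_{ij}Z_j(t),
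\label{eq:stock}\\
\pi_{ij}\dot r_{ij}&=\pi_{ij}\lambda_i+
\kappa_{ij}\Bigl(\frac{g_{ij}}{w_{ij}}\delta_{ji}-2\delta_{ij}\Bigr).
\label{eq:relative}
\end{align}
An edge is refreshed as soon as one of the integrals
\begin{equation}
\int(\kappa_{ij}+\pi_{ij}\lambda_i+\pi_{ji}\lambda_j),\qquad
\int\kappa_{ij}(1+\delta_{ij}),\qquad
\int\kappa_{ij}(1+\delta_{ji}),
\label{eq:trigger}
\end{equation}
taken since its latest refresh, reaches $\frac1{40}$. Simultaneous
refreshes are processed one by one. All three integrands are positive.
Since $|\delta_{ij}|\le1+(1+\delta_{ij})$, we have
$\int\kappa_{ij}|\delta_{ij}|\le\frac2{40}$. By~\eqref{eq:relative}, the
relative change $\xi_{ij}=\pi_{ij}r_{ij}-1$ therefore satisfies
\begin{equation}
|\xi_{ij}|\le\tfrac1{40}+\tfrac72\cdot\tfrac2{40}=\tfrac15 .
\label{eq:xi}
\end{equation}
In particular, all stocks stay positive.

\smallskip\noindent{\em The number of refreshes.}
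Add $\sum_iz_i\sum_j\varphi_{ij}=0$ to the sum
$\sum_{i,j}\pi_{ij}\dot r_{ij}$ over ordered adjacent pairs, and group
the terms by edges. By~\eqref{eq:graph}, the edge $\{i,j\}$ contributes
\[
\pi_{ij}\lambda_i+\pi_{ji}\lambda_j+
\kappa_{ij}\bigl(\eps(1+\delta_{ij}+\delta_{ji})
+2\delta_{ij}^2+2\delta_{ji}^2\bigr).
\]
As $\eps\delta\ge-\delta^2-\eps^2/4$, the factor multiplying
$\kappa_{ij}$ is at least $\eps/2+\delta_{ij}^2+\delta_{ji}^2$.

Fix a time~$t$. The refreshes of an edge divide $[0,t]$ into
{\em periods}, of which the last may be incomplete. For each period
define
\[
\alpha=\int\kappa_{ij},\qquad
J=\int(\pi_{ij}\lambda_i+\pi_{ji}\lambda_j),\qquad
W=\int\kappa_{ij}(\delta_{ij}^2+\delta_{ji}^2),
\]
and evaluate $\xi_{ij},\xi_{ji}$ at its end. Summing over all periods of
all edges, we have just shown that
\[
\sum(\xi_{ij}+\xi_{ji})\ge\sum(\eps\alpha/2+J+W).
\]
In each period, $\alpha,J\le\frac1{40}$. So \eqref{eq:relative} and the
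Cauchy--Schwarz inequality give
\[
\xi_{ij}^2+\xi_{ji}^2\le3\bigl(J^2+\tfrac{25}4\alpha W\bigr)
\le\tfrac12(J+W).
\]
By~\eqref{eq:xi}, we may use $\log(1+\xi)\ge\xi-\xi^2$. We conclude that
\begin{equation}
E:=\sum_{i,j}\log\frac{r_{ij}(t)}{\lambda_i}
\ge\frac12\sum(\eps\alpha+J+W).
\label{eq:energy}
\end{equation}

Every complete period has $\eps\alpha+J+W\ge\eps/60$. This is clear if
the first integral in~\eqref{eq:trigger} reached $\frac1{40}$. Otherwise
$\frac1{40}\le\frac32\alpha+\frac12W$, because
$1+\delta\le\frac32+\frac12\delta^2$. So there are at most $120E/\eps$
complete periods.

To bound $E$, note that \eqref{eq:rate} and~\eqref{eq:energy} give
\begin{equation}
\lambda_iZ_i(t)\le2\sum J\le4E .
\label{eq:Z}
\end{equation}
By \eqref{eq:stock} and~\eqref{eq:graph}, it follows that
\[
\frac{r_{ij}(t)}{\lambda_i}
\le2\deg i+6E\sum_k\frac{w_{ik}}{\lambda_i\lambda_k}
=O\!\left(\frac{N^3(1+E)}{\eta\gamma}\right).
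\]
Thus $E\le O(N)(\Theta+\log(1+E))$, which forces $E=O(N\Theta)$. This
bound is uniform in~$t$. Hence the process reaches time~$1$ after
$O(N\Theta/\eps)$ refreshes.

Each refresh takes $O(\log N)$ operations. Indeed, it changes the rates
of only the two ends of the edge. Each node stores the numerator and
denominator of its rate, the time of the latest change of the rate, and
the value of $Z_i$ at that time. During a period, $r_{ij}$ is a known
affine function of $t$, $Z_i$ and~$Z_j$, so it can be evaluated on
demand. The first integral in~\eqref{eq:trigger} gives a deadline in~$t$.
The second equals $w_{ij}\pi_{ji}$ times the increment of~$Z_i$, so it
gives a threshold on~$Z_i$. The third is symmetric. Each node keeps its
thresholds in a heap. A global heap holds the deadlines and, for each
node, the time at which its least threshold would be reached at the
current rate. A refresh changes $O(1)$ heap entries.

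\smallskip\noindent{\em The moves and the prices.}
Now $i$ again denotes a direction and $j$ a row. Let $\zeta_i(t)$ be the
value of $Z_i$ at the latest refresh of any edge at~$i$.
By~\eqref{eq:trigger}, $w_{ij}(Z_i-\zeta_i)\le1/(40\pi_{ji})$. Together
with \eqref{eq:stock}, \eqref{eq:xi} and~\eqref{eq:rate}, this shows that
at every stage of the process
\begin{equation}
\theta_j+\sum_ia^i_j\zeta_i
\ge\sum_i\bigl(r_{ji}-w_{ij}(Z_i-\zeta_i)\bigr)
\ge\sum_i\frac1{2\pi_{ji}}\ge\frac1{8z_j}>0 .
\label{eq:lazy}
\end{equation}

Whenever $\zeta_i$ jumps at time~$t$, we move along $a^i$ by $1-t$ times
the jump. These weights lie in $[0,1]$ and do not increase. So the vector
of total amounts moved is always a convex combination of the values that
$\zeta$ has taken. By~\eqref{eq:lazy}, each $v_j$ never falls by more
than~$\theta_j$, and~\eqref{eq:state} is preserved. If $\tau$ would
reach or pass~$1$, we shorten that release as needed and stop. The total
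amount released is at most $Z_i(1)$ for the release direction~$i$. If
$c>0$, this is $O(N^2\Theta/c)$ by~\eqref{eq:Z}.

If we did not stop, the total amounts are $\int_0^1\zeta$. Set
$p_j=Z_j(1)$. By \eqref{eq:lazy} and Jensen's inequality, the final $v$
satisfies
\[
v_j\ge\int_0^1\frac1{8z_j}\ge\frac1{8p_j},
\]
which implies~\eqref{eq:P3}. Finally, the left side of~\eqref{eq:stock}
is positive at $t=1$. For a direction~$i$, this gives
$\<p,a^i\>\le\<\eps p+q,|a^i|\>+c_i$. Since $|a'-a|\le a'+a$ for
$a,a'\in F$, we obtain \eqref{eq:P1} and~\eqref{eq:P2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
Run the method of~\S\ref{sec:method} with the calls of
Lemma~\ref{th:fast}. Here $\Lambda=O(\log(NT/\eta))$, and we may enlarge
$\Lambda$ so that $\Lambda\ge\log N$. Centroids are midpoints of
intervals, so the start-up takes $O(NT)$ operations.

In calibration call~$k$ we have $\gamma=1/\rho_{k-1}$, and so
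$\Theta=\log\rho_{k-1}+O(\Lambda)$. A sufficiently large constant
multiple of $N^2\Theta/\beta$ is a valid choice of~$c$, and it
satisfies~\eqref{eq:c}. Hence Lemmas \ref{th:calibration}
and~\ref{th:expansion} apply. The cost of calibration is
\[
\sum_{k=1}^nO\bigl(N2^k(\log\rho_{k-1}+\Lambda)\log N\bigr)
=O(NT\Lambda^2).
\]

At the start of expansion, $q_jv_j=\eps/(\nu\rho_n)\ge\exp(-O(\Lambda))$.
There are $O(\Lambda/\eta)$ calls, and each leaves at least a fraction
$1-\eta/2$ of~$v_j$. So $q_jv_j\ge\exp(-O(\Lambda))$ throughout, and each
call costs $O(NT\Lambda^2/\eta)$. The total is $O(NT\Lambda^3/\eta^2)$.
\end{proof}

\section{Non-linear Objective Function}
\label{sec:nonlinear}

Theorem~\ref{th:general} extends to convex objectives through the
epigraph construction used in~\cite{WP}. One property is weakened. The
quantity that decreases monotonically is now an upper bound on the
objective, and the objective itself may fluctuate below it.

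\begin{corollary}
Let $f\colon V\to\R$ be convex, and suppose that the set
$\{\,x\in X\cap(x_0+I)\mid f(x)\le f(x_0)\,\}$ is bounded for every
$I\in\mathcal I$. Apply the method with greedy balancing to the epigraph
of~$f$ over~$X$, using a barrier with parameter at most $d+3$. It makes
\[
mT+O\bigl(dT^2\eta^{-2}\log(2mdT/\eta)\bigr)
\]
moves along the subspaces in~$\mathcal I$, all within
$\{\,x\in X\mid f(x)\le f(x_0)\,\}$. Its final point $x$ satisfies
\[
f(x_0)-f(x)\ge(1-\eta)\bigl(f(x_0)-f(y)\bigr)
\]
for every $y$ reachable from $x_0$ by $T$ feasible block moves none of
which increases~$f$. In particular, this holds for $T$ exact block
minimizations in any order and with any choice of minimizers.
\end{corollary}

\begin{proof}
Minimize $t$ on the closed convex set
$\{\,(x,t)\in X\times\R\mid f(x)\le t\,\}$, with blocks $I\times\R$ and
starting point $(x_0,f(x_0))$. Condition~\eqref{eq:bounded} holds,
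because $f$ is continuous and hence bounded below on each of the compact
sets in the hypothesis. A competing sequence $(y_k)$ lifts to the
sequence of descent steps $(y_k,f(y_k))$. Apply
Theorem~\ref{th:general} with a description for which
$\dim C\le d+2$. All its iterates satisfy $f(x)\le t\le f(x_0)$, and the
last one satisfies $f(x_0)-t\ge(1-\eta)(f(x_0)-f(y))$.
\end{proof}

\end{document}
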